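\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\J}{\mathcal J}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\WAP}{WAP}

\title{Dimension-Agnostic Conditional Tests for\\ Instrumental Variable Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests, such as the score and conditional likelihood ratio tests, recover power that the Anderson--Rubin test loses in overidentified models. We show that they can be made dimension-agnostic under unknown heteroskedasticity, without sparsity, symmetry, or a model for the first stage. We assume one endogenous regressor, independent errors with bounded fourth moments, a bounded first stage, and vanishing leverage of the controls and influence of single observations. The data are compressed into a few linear moments and three jackknife quadratic moments, and artificial Gaussian noise is added. The result is close in total variation to a Gaussian model in which the covariances needed for conditioning are known. Every statistic of these moments therefore gives a randomized test with asymptotically exact size, whether the number of instruments is fixed, diverging, or larger than the sample size. Under rate conditions, one such test has two optimality properties. With strong identification, it has the local power of the best infeasible linear combination of the moments. With weak identification, in a Gaussian benchmark with a random first stage and asymptotically homoskedastic errors, its weighted average power is asymptotically at least that of every similar test that knows the error covariance.
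\end{abstract}

\section{Introduction}

The Anderson--Rubin (AR) test is valid with weak instrumental variables (IVs), but it ignores what the data reveal about the first stage. With few instruments, the remedy is conditioning. Kleibergen (2002, 2005) and Moreira (2003) separate the sample moments from an independent statistic that carries the first-stage information. Any test statistic can then be given a valid critical value, and the statistic can be chosen for its power. The stakes grow with the number of instruments $K$. When $K$ diverges, there are alternatives that a score test detects and against which the AR test has only trivial power.

Lim, Wang, and Zhang (2024b) show that a ridge-regularized AR test can be bootstrapped without deciding whether $K$ is small or large. They also show that regularization creates a third regime, in which a few eigenvalues dominate and the others contribute a Gaussian term. Neither the few-instrument nor the many-instrument conditional tests are designed for this regime. For going beyond AR, they suggest either estimating the first-stage residuals consistently or following Navjeevan (2023), who estimates the conditional covariance of the two errors as a function of the instruments. Both routes need structure that the AR test does without. The question is whether conditional inference, with its optimality properties, is possible in all dimensions without such structure.

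This paper shows that it is, for a scalar endogenous regressor.

First, we split the regularized projection at a gap in its spectrum. The leading eigenvectors serve as ordinary instruments, and the remainder enters through three jackknife quadratic forms. When leverages and influences vanish, a gap can always be created by deleting a vanishing share of the spectrum (Lemma \ref{lem:split}). The number of dominant eigenvalues need not be known, or even converge.

Second, after we add artificial noise, these moments and their estimated covariance are close in total variation to a Gaussian model with known covariance (Theorem \ref{thm:tv}). It follows that \emph{every} measurable statistic has a valid conditional critical value (Theorem \ref{thm:size}). The size bound is non-asymptotic and does not involve $K$. The assumptions are weaker than those under which the bootstrap AR test is known to be valid: four moments suffice, the first stage need only be bounded, and the number of controls may be $o(n)$. Under a nondegeneracy condition, the score test needs no artificial noise (Proposition \ref{prop:lm}).

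Third, we give one test with two power properties, each under rate conditions stated below. With strong identification, it matches the best linear combination of the moments chosen with knowledge of the first stage (Theorem \ref{thm:strong}). With weak identification, it asymptotically maximizes weighted average power among our conditional tests, for Gaussian weights on the first stage. In a Gaussian benchmark with asymptotically homoskedastic errors, it also does as well as every similar test that uses all the partialled-out data and knows the error covariance (Theorem \ref{thm:weak}). In that benchmark, robustness to the dimension and to heteroskedasticity costs nothing asymptotically.

The contribution is theoretical. Our exponents are crude, the rule that covers every spectrum converges very slowly, and we report no simulations.

\textbf{Relation to the literature:}
For fixed $K$, conditioning under heteroskedasticity is developed by Kleibergen (2005), Andrews and Mikusheva (2016), and Moreira and Moreira (2019). Similar tests that maximize weighted average power are studied in the last paper, in Andrews, Moreira, and Stock (2006), and in Montiel Olea (2020). Under homoskedasticity, score or likelihood ratio tests are extended to growing $K$ by Andrews and Stock (2007), Hansen, Hausman, and Newey (2008), and Ayyar, Matsushita, and Otsu (2022). Under heteroskedasticity with many instruments, jackknife tests are given by Mikusheva and Sun (2022, 2024), Matsushita and Otsu (2024), and Crudu, Mellace, and S\'andor (2026). The closest paper in this group is Lim, Wang, and Zhang (2024a), who condition within the three jackknife forms when these are jointly normal.

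Among tests meant for both small and large $K$, that of Navjeevan (2023) needs the consistent auxiliary estimator mentioned above, and those of Boot and Ligtenberg (2023) need an invariance assumption on the errors. Sample splitting (Dufour and Jasiak, 2001) is another route, but it uses only part of the moment information. A recent preprint on heterogeneous effects (arXiv:2612.42488) gives a split-sample test that is equivalent to a Wald test when the signal is strong. We know of no earlier result that provides the full class of conditional tests, or optimality under weak identification, in all three regimes.

Several ingredients are borrowed. Kline, Saggio, and S{\o}lvsten (2020) separate a given number of leading eigenvectors from a Gaussian remainder when estimating variance components. The centering of quadratic forms with many controls is that of Chao, Swanson, and Woutersen (2023). Our covariance estimator is a bias-corrected jackknife in the spirit of Efron and Stein (1981). Adding noise to strengthen an approximation is a standard device in Le Cam's theory, and Andrews (2017) uses a random perturbation in weak-IV testing. The random first stage follows Chamberlain and Imbens (2004). The switch to a standard test under strong identification follows Elliott, M\"uller, and Watson (2015).

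\textbf{Structure of the paper:} Section \ref{sec:setup} describes the model and the tests. Section \ref{sec:approx} gives the Gaussian approximation and the size results. Section \ref{sec:power} studies power. All proofs are in the Appendix.

\textbf{Notations:} We write $|\cdot|$ and $\|\cdot\|_3$ for the Euclidean and $\ell_3$ norms of a vector, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The Hadamard product is $\circ$, and $\TV$ is the total variation distance between laws.

\section{Setup and Testing Procedure}\label{sec:setup}

\subsection{Setup}
The model is
\[
\widetilde Y_i=\widetilde X_i\beta+W_i^\top\Gamma+\tilde e_i,\qquad
\widetilde X_i=\widetilde\Pi_i+\tilde v_i,\qquad i=1,\dots,n,
\]
with $\widetilde X_i$ scalar. The controls $W$ and the $n\times K$ instrument matrix $\widetilde Z$ are non-random. We test $H_0:\beta=\beta_0$.

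Let $P_W$ be the projection on the controls and $M=I-P_W$. Put $Z=M\widetilde Z$, $\Pi=M\widetilde\Pi$, $X=M\widetilde X$, and $e=M(\widetilde Y-\widetilde X\beta_0)$. Let
\[
\Delta=\beta-\beta_0,\qquad \iota=(\Delta,1)^\top,\qquad
w_i=(\tilde e_i+\Delta\tilde v_i,\ \tilde v_i)^\top,\qquad \Omega_i=\Var(w_i).
\]
If $w$ is the $n\times2$ matrix with rows $w_i^\top$, the partialled-out data are $y=(e,X)=\Pi\iota^\top+Mw$.

\begin{ass}\label{ass:err}
The $w_i$ are independent with mean zero. For a constant $C_0$, $\max_i\E|w_i|^4\le C_0$ and $\max_i|\Pi_i|\le C_0$.
\end{ass}

Neither $\Pi_i$ nor $\Omega_i$ has to be estimable.

\subsection{Moments and Their Covariance}

\begin{defn}\label{def:split}
A \emph{split} is a non-random triple $(U,B,\tau)$ such that:
\begin{enumerate}
\item $U$ is $n\times r$ with rows $u_i^\top$, $U^\top U=I_r$, and $MU=U$;
\item $B$ is a symmetric $n\times n$ matrix with zero diagonal, $MB=B$, $BU=0$, and $\|B\|_F\le3$;
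\item $\tau\in(0,1)$, and $\max_iP_{W,ii}^{1/2}$, $\max_i|u_i|$, and $\|B\|_{op}$ are at most $\tau^{12}$.
\end{enumerate}
We allow $r=0$ or $B=0$, but not both, and we write $p=2r+3$.
\end{defn}

Given a split, define $\xi=(N^\top,H^\top)^\top$ by
\[
N=\begin{pmatrix}U^\top e\\ e^\top Be\\ X^\top Be\end{pmatrix},\qquad
H=\begin{pmatrix}U^\top X\\ X^\top BX\end{pmatrix}.
\]
If $B=0$, the three quadratic coordinates are deleted. Subscripts $N$ and $H$ denote the corresponding blocks of vectors and matrices. With $a=U^\top\Pi$ and $\theta=\Pi^\top B\Pi$,
\[
\E\xi=m=m(\Delta,a,\theta):=(\Delta a^\top,\ \Delta^2\theta,\ \Delta\theta;\ a^\top,\ \theta)^\top .
\]
Thus $N$ has mean zero under the null, and $H$ measures the first stage.

Write $\xi=\sum_i\xi_i+\sum_{i<j}\xi_{ij}$, where
\[
\xi_i=(e_iu_i^\top,0,0;\ X_iu_i^\top,0)^\top,\qquad
\xi_{ij}=B_{ij}\,(0,\ 2e_ie_j,\ e_iX_j+e_jX_i;\ 0,\ 2X_iX_j)^\top .
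\]
With $\xi_{i\bullet}=\xi_i+\sum_{j\ne i}\xi_{ij}$, we estimate $\Sigma=\Var(\xi)$ by
\begin{equation}\label{eq:Sigmahat}
\widehat\Sigma=\sum_i\xi_{i\bullet}\xi_{i\bullet}^\top-\sum_{i<j}\xi_{ij}\xi_{ij}^\top .
\end{equation}
The block $\widehat\Sigma_{HH}$ is generally inconsistent, because $\Pi$ cannot be separated from $\tilde v$. Valid conditioning requires only the other blocks.

Finally, we add noise. Let
\[
\hat s=(1+|BX|^2)^{1/2}+\tau^{-2}\|BX\|_3 .
\]
Let $\widehat S$ be the diagonal matrix with $\hat s$ in the positions of $X^\top Be$ and $X^\top BX$, and with ones elsewhere. Draw a standard normal vector $\zeta$ and a symmetric matrix $\mathcal Z$ with independent standard normal entries on and above the diagonal, independently of each other and of the data. Set
\begin{equation}\label{eq:noise}
\hat\xi=\xi+\tau\widehat S\zeta,\qquad
\widehat V=\widehat\Sigma+\widehat S\,(\tau^2I+\tau^3p^{-1}\mathcal Z)\,\widehat S .
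\end{equation}
The noise lets us handle singular covariances and discontinuous statistics. The $\ell_3$ term in $\hat s$ increases it when a few fitted values $(BX)_i$ dominate, in which case $X^\top Be$ need not be nearly normal.

\subsection{Choice of the Split}\label{sec:choice}
Let $M'$ be an orthogonal projection with $\min_iM'_{ii}\ge3/4$. For symmetric $A=M'AM'$, define
\[
\J_{M'}(A)=A-M'\diag(\varpi)M',\qquad \varpi=(M'\circ M')^{-1}(A_{11},\dots,A_{nn})^\top .
\]
This matrix has zero diagonal. Let $P=MPM$ be positive semidefinite. The leading example is $P_\lambda=Z(Z^\top Z+\lambda I)^{-1}Z^\top$, where $K$ may exceed $n$. Normalize it as
\[
G=P/\|\J_M(P)\|_F,\qquad \Xi=\J_M(G),\qquad \delta=\max_i\Big(\sum_jG_{ij}^2\Big)^{1/2}.
\]
The jackknife AR statistic is $e^\top\Xi e$.

\begin{ass}\label{ass:design}
$\max_iP_{W,ii}\to0$, $\J_M(P)\neq0$, and $\delta\to0$.
\end{ass}

\begin{rem}\label{rem:compare}
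Under the null, Assumption 1 of Lim, Wang, and Zhang (2024b) implies our Assumptions \ref{ass:err} and \ref{ass:design} with $P=P_\lambda$. See Appendix \ref{app:split}.
\end{rem}

Take any $\varrho\to0$ with $\varrho^2\ge\max(\delta,\max_iP_{W,ii})$. Take integers $J\to\infty$ and thresholds $\gamma_0>\dots>\gamma_J=\varrho$ with $\gamma_{j+1}=\gamma_j^{100}$ and $\gamma_0\to0$. For example, $J=\lceil(\log\log(1/\varrho))^{1/2}\rceil$ works.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $G$. Among the $J$ bands $(\gamma_{j+1},\gamma_j]$, choose one in which the sum of the squared eigenvalues is smallest, and call it $(\gamma^{100},\gamma]$. Write the spectral decomposition as
\[
G=U\Lambda U^\top+G_c+G_b ,
\]
where the three terms collect the eigenvalues above, inside, and below this band. Set
\begin{equation}\label{eq:split}
M_1=M-UU^\top,\qquad B=\J_{M_1}(G_b),\qquad \tau=\gamma^7 .
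\end{equation}
The leading eigenvectors are thus instruments in the linear moments and controls in the quadratic ones.

\begin{lem}\label{lem:split}
Under Assumption \ref{ass:design}, for all large $n$, $(U,B,\tau)$ in \eqref{eq:split} is a split. For an absolute constant $C$,
\[
p^3\tau\le C\gamma_0\to0,\qquad \|\Xi-U\Lambda U^\top-B\|_F\le2J^{-1/2}+C\varrho\to0 .
\]
\end{lem}

\begin{rem}
For the unregularized projection, all nonzero eigenvalues are equal. Nothing is deleted, and the rule returns either $(r,B)=(K,0)$ or $(r,B)=(0,\Xi)$, the two classical settings. With a ridge penalty, both kinds of moments can be present. Under heteroskedasticity they are correlated, so they must be treated jointly.
\end{rem}

\subsection{Conditional Critical Values}
For a vector $x=(x_N,x_H)$ and a symmetric matrix $V$ with $V_{NN}$ positive definite, put
\[
\Phi_V=V_{HN}V_{NN}^{-1},\qquad D=x_H-\Phi_Vx_N .
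\]

\begin{defn}
A \emph{conditional test} of level $\alpha\in(0,1)$ is a measurable function $\varphi(x,V)\in[0,1]$ such that, for every such $V$ and every $D$,
\[
\E\,\varphi\big((N^*,D+\Phi_VN^*),V\big)=\alpha,\qquad N^*\sim\N(0,V_{NN}).
\]
We set $\varphi=\alpha$ if $V_{NN}$ is not positive definite. The test rejects with probability $\varphi(\hat\xi,\widehat V)$.
\end{defn}

Any measurable statistic $T(x,V)$ gives such a test. One holds $(D,V)$ fixed, simulates $T((N^*,D+\Phi_VN^*),V)$, and uses its $(1-\alpha)$ quantile as the critical value, randomizing at ties. For example, the likelihood ratio statistic of the model $\N(m(\Delta,a,\theta),V)$ gives a conditional likelihood ratio test. We study three other examples in detail.

\emph{The score test} $\varphi_{\rm LM}$. Write $D=(D_1,D_2)$ with $D_1\in\R^r$, and let $\hat d=(D_1^\top,0,D_2)^\top$. The test compares
\[
{\rm LM}(x,V)=(\hat d^\top V_{NN}^{-1}x_N)^2/\widehat I,\qquad \widehat I=\hat d^\top V_{NN}^{-1}\hat d,
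\]
with the $(1-\alpha)$ quantile $\chi^2_{1,1-\alpha}$ of $\chi^2_1$. It equals $\alpha$ if $\hat d=0$.

\emph{The integrated likelihood test} $\varphi_\nu$. Fix a compactly supported probability measure $\nu$ for $(\Delta,t)\in\R\times[0,\infty)$, and use the split \eqref{eq:split}. Let $f_V$ be the density of the mixture of $\N(m(\Delta,a,t\|B\|_F^2),V)$ over $(\Delta,t)\sim\nu$ and $a\sim\N(0,t\Lambda)$. The statistic is $f_V(x)$ divided by the $\N(0,V_{NN})$ density at $x_N$. It is set to zero if $V$ is not positive definite. The integral over $a$ is Gaussian, so only a two-dimensional integral remains.

\emph{The combined test} $\varphi^\dagger$ equals $\varphi_{\rm LM}$ if $\widehat I>\tau^{-5}$ and $\varphi_\nu$ otherwise. It is a conditional test because $\widehat I$ is a function of $(D,V)$.

\section{Strong Approximation and Size}\label{sec:approx}

Let $b=B\Pi$ and $s=(1+\E|BX|^2)^{1/2}+\tau^{-2}\|b\|_3$. Define $S$ like $\widehat S$, with $s$ in place of $\hat s$, and put $V_*=\Sigma+\tau^2S^2$. The next assumption holds trivially under the null.

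\begin{ass}\label{ass:alt}
$|\Delta|\le C_0$ and $|\Delta|(\max_i\Pi_i^2+|b|)\le C_0\tau^4$.
\end{ass}

\begin{thm}\label{thm:tv}
Let $(U,B,\tau)$ be a split, and suppose Assumptions \ref{ass:err} and \ref{ass:alt} hold. There are a constant $C$, depending only on $C_0$, and a random pair $(x,V)$ such that:
\begin{enumerate}
\item $\TV\big((\hat\xi,\widehat V),(x,V)\big)\le Cp^3\tau$;
\item given $V$, $x\sim\N(m,V^\circ)$, where $V^\circ$ is $V$ with its $HH$ block replaced by that of $V_*$;
\item $\|S^{-1}(V^\circ-V_*)S^{-1}\|_F$ is at most $\tau^2/2$ and has mean at most $Cp\tau^3$.
\end{enumerate}
\end{thm}

Because the approximation is in total variation and includes the covariance estimator, it applies to all statistics at once. No continuity or anti-concentration property has to be checked.

\begin{thm}\label{thm:size}
Let $(U,B,\tau)$ be a split, and suppose $H_0$ and Assumption \ref{ass:err} hold. Then every conditional test satisfies
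\[
\big|\E\,\varphi(\hat\xi,\widehat V)-\alpha\big|\le Cp^3\tau,
\]
where $C$ depends only on $C_0$. Under Assumption \ref{ass:design}, with the split \eqref{eq:split}, this bound tends to zero.
\end{thm}

The convergence is uniform over tests, first stages, and error distributions. Inverting a conditional test therefore gives a confidence set with uniformly exact asymptotic coverage. For the score test, the artificial noise can be omitted in nondegenerate problems.

\begin{ass}\label{ass:nondeg}
For some $c_0>0$, $\Omega_i\succeq c_0I_2$ for all $i$, and either $B=0$ or $\|B\|_F\ge c_0$. Moreover, $\|b\|_3\le C_0\tau^2(1+|b|)$.
\end{ass}

\begin{prop}\label{prop:lm}
Consider splits with $p^3\tau\to0$. Under $H_0$ and Assumptions \ref{ass:err} and \ref{ass:nondeg}, ${\rm LM}(\xi,\widehat\Sigma)$ converges in distribution to $\chi^2_1$.
\end{prop}

The condition on $\|B\|_F$ can always be arranged. In \eqref{eq:split}, rescale $B$ to unit Frobenius norm if $\|B\|_F\ge\gamma$, and replace it by zero otherwise. The result is still a split for large $n$.

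\section{Asymptotic Power}\label{sec:power}

\subsection{The Case with Strong Identification}
Let $d=(a^\top,0,\theta)^\top$, the derivative of $m_N$ in $\Delta$ at zero, and let $I_n=d^\top V_{*,NN}^{-1}d$.

\begin{thm}\label{thm:strong}
Consider splits with $p^3\tau\to0$. Suppose Assumption \ref{ass:err} holds, $|\Delta|s=O(\tau^4)$, and $\Delta^2I_n\to\upsilon\in(0,\infty)$. Then the rejection probability of $\varphi_{\rm LM}$ tends to
\[
\Pb\big(\chi^2_1(\upsilon)>\chi^2_{1,1-\alpha}\big),
\]
where $\upsilon$ is the noncentrality parameter. With the split \eqref{eq:split}, the same is true of $\varphi^\dagger$. If Assumption \ref{ass:nondeg} also holds, the test based on ${\rm LM}(\xi,\widehat\Sigma)$ has the same limiting power, and
\begin{equation}\label{eq:info}
I_n=(1+o(1))\max_{f\neq0}\frac{(f^\top d)^2}{\Var(f^\top N)} .
\end{equation}
\end{thm}

\begin{rem}
The maximum in \eqref{eq:info} is the information in the best linear combination of the moments. If $B=0$ and $U$ spans the instruments, it equals $\Pi^\top Z(\sum_i\Omega_{i,11}Z_iZ_i^\top)^{-1}Z^\top\Pi$, the information of efficient GMM. If $r=0$, it is the information of the jackknife score after orthogonalization against the jackknife AR statistic, as in Lim, Wang, and Zhang (2024a). The proof shows that the AR noncentrality $\Delta^2\theta$ then tends to zero along the same alternatives.

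For the split \eqref{eq:split} we have $\tau^4\ge\varrho$, and $\varrho$ may be chosen to vanish arbitrarily slowly. The condition on $|\Delta|s$ can thus accommodate any prescribed rate of convergence to zero.
\end{rem}

\subsection{The Case with Weak Identification}
Draw $(\Delta,t)\sim\nu$ and then $\Pi\sim\N(0,tG)$. Given $(\Delta,t)$, the errors are independent of $\Pi$. The mean of the concentration parameter $\Pi^\top\Xi\Pi$ is then $t$, so identification is weak for every $K$. Write $\WAP$ for the rejection probability averaged over these draws.

We also use a \emph{Gaussian benchmark}. Fix a positive definite $\Omega$, write $\Xi=G-M\diag(\varpi)M$, and let
\begin{equation}\label{eq:bench}
w_i\sim\N(0,\ \Omega-t\varpi_i\iota\iota^\top)\quad\text{independently}.
\end{equation}
Since $|\varpi_i|\le3\delta$, these errors are asymptotically homoskedastic. The adjustment keeps the covariance of the $i$th row of $y$ equal to $M_{ii}\Omega$ for all $(\Delta,t)$. Without it, a test that knows $\Omega$ could detect the signal from the variances of single observations. If $\sum_iG_{ii}^2\to0$, the adjustment is negligible in total variation by \eqref{eq:gtv} and can be dropped.

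Let $\Psi_n$ be the class of all tests $\psi(y)\in[0,1]$ that reject with probability $\alpha$ under $H_0$, for every $\Pi$, when the $w_i$ are i.i.d.\ $\N(0,\Omega)$. These tests may depend on $\Omega$ and need not be robust to heteroskedasticity. When $Z$ has full column rank, the class includes the test of Moreira (2003) and the point-optimal similar tests of Andrews, Moreira, and Stock (2006).

\begin{thm}\label{thm:weak}
Suppose Assumption \ref{ass:design} holds and $\delta\log^2n=O(1)$. Use the split \eqref{eq:split}.
\begin{enumerate}
\item If the errors satisfy Assumption \ref{ass:err} and their law does not depend on $(\Delta,t)$, then $\WAP(\varphi^\dagger)\ge\sup_\varphi\WAP(\varphi)-o(1)$, where the supremum is over all conditional tests.
\item In the Gaussian benchmark \eqref{eq:bench}, for every positive definite $\Omega$,
\[
\WAP(\varphi^\dagger)\ge\sup_{\psi\in\Psi_n}\WAP(\psi)-o(1).
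\]
\end{enumerate}
Both statements also hold for $\varphi_\nu$.
\end{thm}

The spectrum of $G$ need not converge. The theorem therefore covers the three regimes of Lim, Wang, and Zhang (2024b) and sequences that move between them.

\begin{rem}
These theorems do not cover distant alternatives under strong identification, and our moments largely miss signals in the deleted band. The power enhancement of Fan, Liao, and Yao (2015) addresses both points: reject also when $e^\top\Xi e>k_n$, for some $k_n\to\infty$. Under Assumption \ref{ass:err}, this statistic has mean $\Delta^2\Pi^\top\Xi\Pi$ and variance at most $C(1+\Delta^2|\Xi\Pi|^2)$. By Chebyshev's inequality, size changes by at most $C/k_n^2$. Power cannot fall, and it tends to one if $\Delta^2\Pi^\top\Xi\Pi/(k_n+|\Delta||\Xi\Pi|)\to\infty$.
\end{rem}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
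\item Andrews, D. W. K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper.
\item Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74.
\item Andrews, D. W. K. and J. H. Stock (2007). Testing with many weak instruments. \emph{Journal of Econometrics} 138.
\item Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica} 84.
\item Ayyar, S., Y. Matsushita, and T. Otsu (2022). Conditional likelihood ratio test with many weak instruments. arXiv:2210.07680.
\item Boot, T. and J. W. Ligtenberg (2023). Identification- and many moment-robust inference via invariant moment conditions. arXiv:2303.07822.
\item Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. \emph{Econometrica} 72.
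\item Chao, J. C., N. R. Swanson, and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235.
\item Crudu, F., G. Mellace, and Z. S\'andor (2026). Jackknife instrumental variable inference. arXiv:2604.15437.
\item Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review} 42.
\item Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9.
\item Elliott, G., U. K. M\"uller, and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83.
\item Fan, J., Y. Liao, and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.
\item Hansen, C., J. Hausman, and W. Newey (2008). Estimation with many instrumental variables. \emph{Journal of Business \& Economic Statistics} 26.
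\item \emph{IV inference robust to weak identification and treatment effect heterogeneity}. Preprint, arXiv:2612.42488.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \emph{Econometrica} 70.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73.
\item Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Lim, D., W. Wang, and Y. Zhang (2024a). A conditional linear combination test with many weak instruments. \emph{Journal of Econometrics} 238.
\item Lim, D., W. Wang, and Y. Zhang (2024b). A dimension-agnostic bootstrap Anderson-Rubin test for instrumental variable regressions. arXiv:2412.01603.
\item Matsushita, Y. and T. Otsu (2024). A jackknife Lagrange multiplier test with many weak instruments. \emph{Econometric Theory} 40.
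\item Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.
\item Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. \emph{Econometrics Journal} 27.
\item Montiel Olea, J. L. (2020). Admissible, similar tests: A characterization. \emph{Econometric Theory} 36.
\item Moreira, H. and M. J. Moreira (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. \emph{Journal of Econometrics} 213.
\item Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71.
\item Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics} 171.
\item Navjeevan, M. (2023). An identification and dimensionality robust test for instrumental variables models. arXiv:2311.14892.
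\item Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\end{list}}

\appendix
\section*{Appendix}

Constants $c,C>0$ may change from line to line. In the proofs of Theorems \ref{thm:tv} and \ref{thm:size} and in Appendix \ref{app:lemmas}, they depend only on $C_0$. Put $\omega=\tau^{12}$ and $[A]=S^{-1}AS^{-1}$. Let $\rho_i$ be the norm of the $i$th row of $B$, so that $\rho_i\le\omega$ and $\sum_i\rho_i^2\le9$.

We use two standard facts. Under Assumption \ref{ass:err}, for columns $w_{\cdot k},w_{\cdot l}$ of $w$ and non-random $f$ and $A$,
\begin{equation}\tag{M}\label{eq:mom}
\|f^\top w_{\cdot k}\|_{L^4}\le C|f|,\qquad \Var(w_{\cdot k}^\top Aw_{\cdot l})\le C\|A\|_F^2 .
\end{equation}
By Pinsker's inequality, for positive definite $A$,
\begin{equation}\tag{G}\label{eq:gtv}
\TV\big(\N(m,A),\N(m',A')\big)\le C|A^{-1/2}(m-m')|+C\|A^{-1/2}(A'-A)A^{-1/2}\|_F .
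\end{equation}

Let $\breve y=\Pi\iota^\top+w$, whose rows are independent. Since $U^\top y=U^\top\breve y$ and $By=B\breve y$, the vector $\xi$ is unchanged when $y$ is replaced by $\breve y$.

Call $z\in\R^n$ a \emph{weight vector} if it is a column of $U$, or $Be$, $Be/s$, or $BX/s$. Under Assumption \ref{ass:alt}, every weight vector has the form
\begin{equation}\tag{W}\label{eq:weights}
z=\bar z+\epsilon Bw_{\cdot k},\qquad \epsilon\in[0,1],\quad |\bar z|\le C,\quad \|\bar z\|_3\le C\tau^2,
\end{equation}
with $\bar z$ and $\epsilon$ non-random. For $BX/s$, this follows from the definition of $s$. The entry $z_i$ does not depend on $w_i$, and $\|z_i\|_{L^4}\le|\bar z_i|+C\rho_i$. Each coordinate of $S^{-1}\xi_{i\bullet}$ is a sum of at most two terms of the form $y_{ik}z_i$.

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

In row $i$ of $M'\circ M'$, the diagonal entry exceeds the sum of the other entries by $M'_{ii}(2M'_{ii}-1)\ge3/8$. Hence $(M'\circ M')^{-1}$ has norm at most $3$ on $\ell_\infty$, and by symmetry also on $\ell_2$. This gives
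\begin{equation}\label{eq:J}
\|\J_{M'}(A)-A\|_{op}\le3\max_i|A_{ii}|,\qquad
\|\J_{M'}(A)-A\|_F\le3\Big(\sum_iA_{ii}^2\Big)^{1/2}.
\end{equation}
Within the space of symmetric $A=M'AM'$, the matrices with zero diagonal are orthogonal to all matrices $M'\diag(\cdot)M'$. So $\J_{M'}$ is the orthogonal projection on the former. In particular,
\begin{equation}\label{eq:proj}
\|\J_{M'}(A)\|_F\le\|A\|_F,\qquad \tr(A\J_{M'}(A))=\|\J_{M'}(A)\|_F^2 .
\end{equation}

We have $\|\Xi-G\|_{op}\le3\delta\le\varrho/2$ for large $n$, and $\|\Xi\|_F=1$. By Weyl's inequality,
\begin{equation}\label{eq:mass}
\sum_{k:\sigma_k>\varrho}\sigma_k^2\le4 .
\end{equation}
Thus $r\le4\gamma^{-2}$ and $\|G_c\|_F^2\le4/J$. It follows that $p^3\tau\le C\gamma\le C\gamma_0$.

Next, $\gamma^2|u_i|^2\le(G^2)_{ii}\le\delta^2$ and $\varrho\le\gamma^{100}$. Hence $|u_i|$ and $P_{W,ii}^{1/2}$ are at most $\gamma^{84}=\tau^{12}$, and $\J_{M_1}$ is well defined for large $n$. Since $0\le G_{b,ii}\le\delta$, \eqref{eq:J} gives $\|B-G_b\|_{op}\le3\delta$. Therefore $\|B\|_{op}\le\gamma^{100}+3\delta\le\tau^{12}$. From $B=M_1BM_1$ we get $MB=B$ and $BU=0$.

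Write $\Xi=G-M\diag(\varpi)M$ and $\Xi_1=M_1\Xi M_1=G_c+G_b-M_1\diag(\varpi)M_1$. Then
\[
B=\J_{M_1}(\Xi_1)-\J_{M_1}(G_c),
\]
so $\|B\|_F\le1+2=3$. Moreover,
\[
\Xi-U\Lambda U^\top-\Xi_1=-UU^\top\diag(\varpi)M-M_1\diag(\varpi)UU^\top
\]
has Frobenius norm at most $6\delta\sqrt r$. By the Cauchy--Schwarz inequality, $(U\Lambda U^\top)_{ii}\le\delta|u_i|$. Since $\Xi$ has zero diagonal, the diagonal of $\Xi_1$ has Euclidean norm at most $7\delta\sqrt r$. By \eqref{eq:J} and \eqref{eq:proj},
\[
\|\Xi-U\Lambda U^\top-B\|_F\le27\delta\sqrt r+\|G_c\|_F\le54\varrho+2J^{-1/2}.
\]
For large $n$, this also rules out having both $r=0$ and $B=0$. \qed

\medskip\noindent\textbf{Verification of Remark \ref{rem:compare}.}
We use the notation of Lim, Wang, and Zhang (2024b). Their moment bound on $X_i$ bounds $\Pi_i$ and, by Jensen's inequality, the fourth moment of $M_{ii}\tilde v_i$. Their $\Xi_\lambda$ is the off-diagonal part of $P_\lambda-M\diag(P_\lambda)M$, and $R_\lambda=\|\Xi_\lambda\|_F^2$. The diagonal entries $A_{\lambda,ii}$ of that matrix satisfy $|A_{\lambda,ii}|\le3P_{W,ii}\max_jP_{\lambda,jj}$. Their Assumption 1.5 therefore gives $\sum_iA_{\lambda,ii}^2=o(R_\lambda)$, and \eqref{eq:J} gives $\|\J_M(P_\lambda)-\Xi_\lambda\|_F=o(R_\lambda^{1/2})$. Each row of $P_\lambda$ has norm at most that of the same row of $\Xi_\lambda$ plus $4\max_jP_{\lambda,jj}$. This is $o(R_\lambda^{1/2})$ uniformly over rows, so $\delta\to0$.

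\section{Proof of Theorem \ref{thm:tv}}

\textbf{Step 1: Gaussian errors.} Let $F=S^{-1}(\xi-m)$. For a Borel set $A$, let $f(v)=\Pb(v+\tau\zeta\in A)$. Differentiating the Gaussian density shows that the derivatives of $f$ of order $k\le3$ along unit vectors are bounded by $C\tau^{-k}$.

We use Lindeberg's method, as in Mossel, O'Donnell, and Oleszkiewicz (2010). Replace the $w_i$, one at a time, by independent $\N(0,\Omega_i)$ vectors. Since $B_{ii}=0$, at step $i$ we can write $F=F_{-i}+A_iw_i$, where $(F_{-i},A_i)$ does not depend on $w_i$. Here
\[
\|A_i\|_F\le C\big(|u_i|+|(Be)_i|+|(BX)_i|/s\big),
\]
evaluated at the partly replaced errors. The terms of order at most two in the Taylor expansion at $F_{-i}$ have the same expectation before and after the replacement. By \eqref{eq:weights}, the total change in $\E f(F)$ is at most
\[
C\tau^{-3}\sum_i\E\|A_i\|_F^3\le C\tau^{-3}(r\omega+\tau^6+\omega)\le Cp\tau^3 .
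\]
The covariance of $F$ remains $[\Sigma]$, since it depends on the errors only through the $\Omega_i$.

\medskip\noindent\textbf{Step 2: Gaussian moments.} With Gaussian errors, $F_k=l_k^\top g+g^\top Q_kg$ for a standard normal $g\in\R^{2n}$. Here $Q_k$ is symmetric, $\tr Q_k=0$, $|l_k|+\|Q_k\|_F\le C$, and $\|Q_k\|_{op}\le C\omega$. We use Gaussian interpolation with a Stein kernel; see Nourdin and Peccati (2012). For smooth $\phi$ with bounded derivatives, integration by parts gives
\[
\E[F_k\phi(F)]=\sum_j\E[T_{kj}\,\partial_j\phi(F)],\qquad T_{kj}=(l_k+Q_kg)^\top(l_j+2Q_jg).
\]
We have $\E T_{kj}=[\Sigma]_{kj}$ and $\Var(T_{kj})\le C\omega^2$. Let $F'\sim\N(0,[\Sigma])$ be independent of $F$, and put $F_u=\sqrt u\,F+\sqrt{1-u}\,F'$. Then
\[
\Big|\frac{d}{du}\E f(F_u)\Big|=\frac12\Big|\sum_{k,j}\E\big[(T_{kj}-\E T_{kj})\,\partial_{kj}f(F_u)\big]\Big|\le Cp^2\omega\tau^{-2}.
\]
The bounds in Steps 1 and 2 do not depend on $A$. Hence
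\begin{equation}\label{eq:clt}
\TV\big(\xi+\tau S\zeta,\ \N(m,V_*)\big)\le Cp^2\tau^3 .
\end{equation}

\medskip\noindent\textbf{Step 3: The covariance estimator.} Take $\bar\Sigma$ from Lemma \ref{lem:cov}, and let
\[
V_1=\bar\Sigma+S(\tau^2I+\tau^3p^{-1}\mathcal Z)S .
\]
This matrix is independent of $\xi+\tau S\zeta$. Given the data, $(\hat\xi,\widehat V)$ and $(\xi+\tau S\zeta,V_1)$ are Gaussian with independent coordinates, where a symmetric matrix is identified with its upper triangle. Put $\varepsilon=|\hat s/s-1|$. On $\{\varepsilon\le1/2\}$, \eqref{eq:gtv} bounds the distance between the two conditional laws by
\[
Cp\,\varepsilon+Cp\tau^{-3}\big(\|[\widehat\Sigma-\bar\Sigma]\|_F+\tau^2\varepsilon\big).
\]
Lemma \ref{lem:cov} gives $\E\varepsilon\le C\tau^2$ and $\E\|[\widehat\Sigma-\bar\Sigma]\|_F\le Cp^2\tau^4$. Taking expectations and adding $\Pb(\varepsilon>1/2)$ yields
\[
\TV\big((\hat\xi,\widehat V),(\xi+\tau S\zeta,V_1)\big)\le Cp^3\tau .
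\]

\medskip\noindent\textbf{Step 4: Conclusion.} By Lemma \ref{lem:cov}(4),
\[
\E\|[V_1^\circ-V_*]\|_F\le Cp\tau^4+\tau^3p^{-1}\E\|\mathcal Z\|_F\le Cp\tau^3 .
\]
Set $V=V_1$ if $\|[V_1^\circ-V_*]\|_F\le\tau^2/2$, and $V=V_*$ otherwise. Then part 3 holds, and $\Pb(V\ne V_1)\le Cp\tau$ by Markov's inequality. Since $[V_*]\succeq\tau^2I$, the matrix $V^\circ$ is positive definite. Define $x$ as in part 2. By \eqref{eq:gtv},
\[
\E\,\TV\big(\N(m,V_*),\N(m,V^\circ)\big)\le Cp\tau .
\]
Together with \eqref{eq:clt} and Step 3, this proves part 1. \qed

\section{Proofs of Theorem \ref{thm:size} and Proposition \ref{prop:lm}}\label{app:size}

\textbf{Theorem \ref{thm:size}.} Under the null, Assumption \ref{ass:alt} holds and $m_N=0$. The matrices $V$ and $V^\circ$ have the same $NN$ and $HN$ blocks. Given $V$, the vector $x_N\sim\N(0,V_{NN})$ is therefore independent of $D=x_H-\Phi_Vx_N$. So $\E[\varphi(x,V)\mid D,V]=\alpha$. The claims follow from Theorem \ref{thm:tv}(1) and Lemma \ref{lem:split}. \qed

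\medskip\noindent\textbf{Proposition \ref{prop:lm}.} We prove slightly more. Suppose Assumptions \ref{ass:err}, \ref{ass:alt}, and \ref{ass:nondeg} hold, $p^3\tau\to0$, and $|S_{NN}^{-1}m_N|=O(1)$. We show that the signed square roots of ${\rm LM}(\xi,\widehat\Sigma)$ and ${\rm LM}(\hat\xi,\widehat V)$ differ by $o_P(1)$. Under the null, ${\rm LM}(x,V)$ is exactly $\chi_1^2$, so the proposition then follows from Theorem \ref{thm:tv}.

We first show that $[\Sigma]\succeq cI$. Consider the combination of the coordinates of $S^{-1}\xi$ with coefficients $(f_1,f_2,f_3;f_4,f_5)$, where $f_1,f_4\in\R^r$. Its linear and quadratic parts in $w$ are uncorrelated. Since $U^\top b=0$, the linear part has variance at least
\[
c\big\{|f_1|^2+|f_4|^2+|b|^2(2\Delta f_2+f_3/s)^2+|b|^2(\Delta f_3+2f_5)^2/s^2\big\}.
\]
The quadratic part has variance at least $c\{f_2^2+(f_3^2+f_5^2)/s^2\}$. Both $\Delta$ and $\Delta|b|$ are bounded, and $s^2\le C(1+|b|^2)$ by Assumption \ref{ass:nondeg}. So the total variance is at least $c|f|^2$.

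The score statistic is unchanged when $(x,V)$ is replaced by $(S^{-1}x,[V])$, so we work in these coordinates. There we have
\[
|\hat\xi-\xi|=O_P(\tau\sqrt p),\qquad \|\widehat V-\widehat\Sigma\|_{op}=O_P(\tau^2),\qquad |N|=O_P(\sqrt p).
\]
By Lemma \ref{lem:cov}, with probability tending to one, the $NN$ blocks of $\widehat V$ and $\widehat\Sigma$ have eigenvalues in $[c,C]$ and their $HN$ blocks have bounded norm. The two versions of $D$ therefore differ by $O_P(\tau\sqrt p)$.

In the Gaussian model of Theorem \ref{thm:tv}, $D$ given $V$ is normal with covariance at least $cI$. Hence $1/|D|=O_P(1)$ for the version with noise. The two unit vectors $V_{NN}^{-1/2}\hat d/\widehat I^{1/2}$ then differ by $O_P(\tau\sqrt p)$. The signed roots differ by $O_P(\tau p)=o_P(1)$. \qed

\section{Proof of Theorem \ref{thm:strong}}

Since $s\ge\max(1,|b|)$, Assumption \ref{ass:alt} holds after enlarging $C_0$. We may therefore work with the pair $(x,V)$ of Theorem \ref{thm:tv}. Write $\|v\|_V^2=v^\top V_{NN}^{-1}v$. Theorem \ref{thm:tv}(3) and Lemma \ref{lem:cov}(1) give $\|d\|_V^2/I_n\to1$ in probability and
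\[
c\,|S_{NN}^{-1}v|\le\|v\|_V\le C\tau^{-1}|S_{NN}^{-1}v| .
\]
The same bounds hold with $V_*$ in place of $V$. In particular $|\theta|/s\le CI_n^{1/2}$, so $\Delta^2|\theta|\le C|\Delta|s=O(\tau^4)$. Hence
\begin{equation}\label{eq:mN}
\|m_N-\Delta d\|_V=O(\tau^3),\qquad \|m_N\|_V=O(1).
\end{equation}

Given $V$, the vector $D$ is independent of $x_N$. It is normal with mean $m_H-\Phi_Vm_N$ and covariance at most $V^\circ_{HH}$. Since $\Phi_VV_{NN}\Phi_V^\top\preceq V^\circ_{HH}$ and $[V^\circ]\preceq CI$, we have $|S_{HH}^{-1}\Phi_Vm_N|\le C\|m_N\|_V$. Therefore
\[
|S_{NN}^{-1}(\hat d-d)|=|S_{HH}^{-1}(D-m_H)|=O_P(\sqrt p).
\]
Because $I_n^{1/2}\ge c/|\Delta|\ge c\tau^{-4}$, this gives $\|\hat d-d\|_V=o_P(I_n^{1/2})$.

Given $(D,V)$, the score statistic is $\chi^2_1$ with noncentrality $(\hat d^\top V_{NN}^{-1}m_N)^2/\widehat I$. By \eqref{eq:mN}, this tends to $\upsilon$ in probability, which proves the claim for $\varphi_{\rm LM}$. Also $\widehat I/I_n\to1$ in probability and $I_n\ge c\tau^{-8}$, so $\varphi^\dagger=\varphi_{\rm LM}$ with probability tending to one.

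Under Assumption \ref{ass:nondeg}, Appendix \ref{app:size} applies by \eqref{eq:mN} and gives the claim for the statistic without noise. It also gives $[\Sigma]\succeq cI$. Hence $I_n=(1+o(1))\,d^\top\Sigma_{NN}^{-1}d$, which is \eqref{eq:info} by the Cauchy--Schwarz inequality. \qed

\section{Proof of Theorem \ref{thm:weak}}

Put $\kappa_n=\|B\|_F$.

\medskip\noindent\textbf{Step 1: Reduction to the Gaussian model, and part 1.} The bounds in this step are uniform over the support of $\nu$. Since $\Var(\Pi_i)\le t\delta$,
\[
\max_i\Pi_i^2=O_P(\delta\log n)=O_P(\varrho)=o_P(\tau^4).
\]
We have $BU=0$, and $|Bv|\le3\delta$ for unit eigenvectors $v$ in the deleted band. Also $\tr G_c\le4/\varrho$ by \eqref{eq:mass}. Therefore
\[
\E|b|^2=t\tr(BGB)\le C(\delta^2/\varrho+\gamma^{100})\le C\gamma^{100}=o(\tau^8).
\]
By \eqref{eq:proj}, $\E\theta=t\tr(BG)=t\kappa_n^2+O(\delta/\varrho)$. Moreover, $\Var(\theta)\le2t^2\|G\|_{op}\tr(BGB)$. So $\theta-t\kappa_n^2=o_P(\tau)$. Finally, $a\sim\N(0,t\Lambda)$ exactly.

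Apply Lemma \ref{lem:weak} conditionally on $(\Delta,t,\Pi)$. Take $\Omega_i^0=\Omega_i$ in part 1 and $\Omega_i^0=\Omega$ in part 2. Its conditions hold with probability tending to one, and the law of the resulting $V$ does not depend on $(\Delta,t,\Pi)$. Since $V\succeq\tau^2I/2$, \eqref{eq:gtv} allows us to replace $\theta$ by $t\kappa_n^2$. Uniformly over conditional tests, we obtain
\begin{equation}\label{eq:wap}
\WAP(\varphi)=\E\int\varphi(x,V)f_V(x)\,dx+o(1).
\end{equation}
Change variables to $(x_N,D)$ and apply the Neyman--Pearson lemma for each $(D,V)$. It shows that $\varphi_\nu$ maximizes the integral in \eqref{eq:wap}.

In this model, $|x|=O_P(\sqrt p)$ and $\tau^2I/2\preceq V\preceq CI$. Hence $|D|=O_P(\sqrt p/\tau)$ and $\widehat I=O_P(p\tau^{-4})=o_P(\tau^{-5})$. So $\WAP(\varphi^\dagger)=\WAP(\varphi_\nu)+o(1)$. This proves part 1.

\medskip\noindent\textbf{Step 2: The power of $\varphi_\nu$ in the benchmark.} It suffices to prove part 2 along subsequences with $\kappa_n\to\kappa\in[0,3]$. Let $L$ be lower triangular with positive diagonal and $L\Omega L^\top=I_2$. Put
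\[
h=\sqrt t\,L\iota,\qquad \mu(h)=\kappa\,(h_1^2/\sqrt2,\ h_1h_2,\ h_2^2/\sqrt2)^\top .
\]
Let $\mathbb Q_n$ be the $\nu$-mixture of the laws under which
\[
\eta_k\sim\N(0,I_2+\sigma_khh^\top)\quad(k\le r),\qquad q\sim\N(\mu(h),I_3)
\]
are independent. Regard the first components of the $\eta_k$, together with $q_1$ and $q_2$, as the $N$ block. Regard the remaining coordinates as the $H$ block.

For a law $\mathbb Q$ on this space, let $\mathcal V(\mathbb Q)$ be the supremum of $\int\varphi(\cdot,I)\,d\mathbb Q$ over conditional tests. Then $|\mathcal V(\mathbb Q)-\mathcal V(\mathbb Q')|\le\TV(\mathbb Q,\mathbb Q')$. If $\kappa=0$, deleting $q$ does not change $\mathcal V(\mathbb Q_n)$, so the case $B=0$ is covered. We claim that
\begin{equation}\label{eq:ours}
\WAP(\varphi_\nu)=\mathcal V(\mathbb Q_n)+o(1).
\end{equation}

Suppose $AVA^\top=I$ and $A$ is block lower triangular in the order $(N,H)$. The map $x\mapsto Ax$ carries conditional tests at $V$ to conditional tests at $I$. The maximal integral in \eqref{eq:wap} therefore equals $\mathcal V$ of the image of $f_V$ under $A$.

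Consider first the matrix $V_0$ of Lemma \ref{lem:weak}. After reordering coordinates, it is block diagonal. Each of the $r$ linear pairs has covariance $\Omega+\tau^2I_2$. The quadratic triple has covariance $\kappa_n^2C_\Omega$ plus a positive diagonal matrix of order $\tau^2$, where $C_\Omega$ is positive definite and depends only on $\Omega$. Let $A_0$ apply the inverse Cholesky factor to each block, and fix $(\Delta,t)$.

The $k$th pair becomes $\N(0,I_2+\sigma_kh_\tau h_\tau^\top)$ with $h_\tau\to h$. The triple becomes normal with identity covariance. If $\kappa=0$, its mean is $O(\kappa_n)=o(1)$. If $\kappa>0$, its inverse Cholesky factor converges to the triangular map
\begin{equation}\label{eq:q}
(e^\top Be,\ X^\top Be,\ X^\top BX)\ \longmapsto\ q=\kappa^{-1}(Q_{11}/\sqrt2,\ Q_{12},\ Q_{22}/\sqrt2),\qquad Q=Ly^\top ByL^\top .
\end{equation}
So its mean converges to $\mu(h)$. By \eqref{eq:gtv} and $\sum_{k\le r}\sigma_k^2\le4$, the image of $f_{V_0}$ is within $o(1)$ of $\mathbb Q_n$.

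For the random $V$, Lemma \ref{lem:weak} gives $\|A_0VA_0^\top-I\|_F=o_P(1)$. We can thus take $A=A_1A_0$, with $A_1$ block lower triangular and $\|A_1-I\|_{op}=o_P(1)$. For each $(\Delta,t)$, the image under $A_0$ has the form $\N(m_0,I+C_1)$ with $|m_0|+\|C_1\|_F\le C$. The corresponding image for $V$ is $\N(A_1m_0,I+A_1C_1A_1^\top)$. By \eqref{eq:gtv}, their distance is $o_P(1)$. This proves \eqref{eq:ours}.

\medskip\noindent\textbf{Step 3: The likelihood of the full data.} Let $\Pb_0$ be the law of $y$ when $\Pi=0$ and the errors are i.i.d.\ $\N(0,\Omega)$. Given $(\Delta,t)$, the matrix $yL^\top$ is centered Gaussian on ${\rm range}(M)\otimes\R^2$, with covariance $I+\Xi\otimes hh^\top$. By Lemma \ref{lem:split} and \eqref{eq:gtv}, replacing $\Xi$ by $U\Lambda U^\top+B$ changes its law by $o(1)$. We make this replacement.

Let $\eta_k^\top$ be the rows of $U^\top yL^\top$. Let $\beta_l$ be the nonzero eigenvalues of $B$, and let $\eta'_l\in\R^2$ be the coordinates of $yL^\top$ along the corresponding eigenvectors. Under $\Pb_0$, all these vectors are independent standard normal, because $BU=0$. The likelihood ratio with respect to $\Pb_0$ is $\ell_h(\eta)\ell'_h$. Here $\ell_h$ is the likelihood ratio of $\eta=(\eta_k)_{k\le r}$, and
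\[
\log\ell_h'=\frac12\sum_l\Big\{\frac{\beta_l(h^\top\eta'_l)^2}{1+\beta_l|h|^2}-\log(1+\beta_l|h|^2)\Big\}
=\frac12h^\top Qh-\frac14\kappa^2|h|^4+o_P(1).
\]
The expansion uses $\sum_l\beta_l=0$, $\sum_l\beta_l^2\to\kappa^2$, and $\max_l|\beta_l|\to0$.

Suppose $\kappa>0$. The right side equals $\mu(h)^\top q-|\mu(h)|^2/2+o_P(1)$, with $q$ as in \eqref{eq:q}. Under $\Pb_0$, the vector $q$ is independent of $\eta$, converges in law to $\N(0,I_3)$, and has asymptotically bounded exponential moments of every order. If $\kappa=0$, then $\mu=0$, and the same statements hold with $q$ an auxiliary independent standard normal vector.

In addition, $\E_0(\ell_h')^2=\prod_l(1-\beta_l^2|h|^4)^{-1/2}$ is bounded. By uniform integrability, $\ell'_h-\exp\{\mu(h)^\top q-|\mu(h)|^2/2\}\to0$ in $L^1(\Pb_0)$. The factor $\ell_h$ is independent of this difference and has mean one. Integrating over $\nu$ gives, uniformly over all tests $\psi$,
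\begin{equation}\label{eq:R}
\WAP(\psi)=\E_0[\psi R_n(\eta,q)]+o(1),\qquad
R_n(\eta,q)=\int\ell_h(\eta)\,e^{\mu(h)^\top q-|\mu(h)|^2/2}\,d\nu .
\end{equation}
The function $R_n$ is the density of $\mathbb Q_n$ with respect to the standard normal law.

\medskip\noindent\textbf{Step 4: The bound for similar tests.} Let $\mathsf y_1,\mathsf y_2$ be the columns of $yL^\top$. In the homoskedastic null model they are independent, with $\mathsf y_1\sim\N(0,M)$ and $\mathsf y_2\sim\N(L_{22}\Pi,M)$. By completeness of the normal location family, every $\psi\in\Psi_n$ satisfies $\E_0[\psi\mid\mathsf y_2]=\alpha$.

Let $c_n$ be the conditional $(1-\alpha)$ quantile of $R_n$ given the $H$ block, computed under the standard normal law. For $z\in\R^3$, define
\[
F_n(z)=\E\big[\alpha c_n+(R_n-c_n)_+\big],
\]
where $q$ is held at $z$ and $\eta$ is standard normal. The Neyman--Pearson lemma gives $\mathcal V(\mathbb Q_n)=\E F_n(g)$ for $g\sim\N(0,I_3)$. Evaluated at the data, $c_n$ is a function of $\mathsf y_2$. Since $\psi R_n\le\psi c_n+(R_n-c_n)_+$, we obtain
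\begin{equation}\label{eq:dual}
\E_0[\psi R_n]\le\E_0F_n(q)\qquad\text{for all }\psi\in\Psi_n .
\end{equation}

It remains to compare $\E_0F_n(q)$ with $\E F_n(g)$. Let $\bar\mu$ be the maximum of $|\mu(h)|$ on the support of $\nu$. Then $\log R_n$ is $\bar\mu$-Lipschitz in $q$, and so $\log c_n$ is $\bar\mu$-Lipschitz in $q_3$. At $q=z$ we have $\E R_n\le e^{\bar\mu|z|}$, and Markov's inequality gives $\E c_n\le e^{\bar\mu|z|}/\alpha$. Thus $0\le F_n(z)\le2e^{\bar\mu|z|}$, and the $F_n$ are equicontinuous on compact sets. The weak convergence and exponential moments from Step 3 now imply $\E_0F_n(q)-\E F_n(g)\to0$. With \eqref{eq:R} and \eqref{eq:dual}, this gives
\[
\sup_{\psi\in\Psi_n}\WAP(\psi)\le\mathcal V(\mathbb Q_n)+o(1).
\]
Comparing with \eqref{eq:ours} proves part 2. \qed

\section{Additional Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:cov}
Under the conditions of Theorem \ref{thm:tv}, there is a non-random symmetric $\bar\Sigma$ such that:
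\begin{enumerate}
\item $\|[\Sigma]\|_{op}\le C$;
\item $\E|\hat s/s-1|\le C\tau^2$;
\item every entry of $[\widehat\Sigma-\bar\Sigma]$ has $L^1$ norm at most $C\tau^4$;
\item every entry of $[\bar\Sigma-\Sigma]$ is at most $C\max_i\Pi_i^2$ in absolute value, and those outside the $HH$ block are at most $C\tau^4$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The linear coordinates have a covariance matrix of bounded norm, because $U^\top U=I$. The three scaled quadratic coordinates have bounded variance by \eqref{eq:mom} and \eqref{eq:weights}.

(2) By \eqref{eq:mom}, $\Var(|BX|^2)\le C\omega^2(1+|b|^2)$. Since $\E|BX|^2\ge|b|^2$, the first terms of $\hat s$ and $s$ differ by at most $C\omega$ in $L^1$. The second terms differ in $L^1$ by at most
\[
\tau^{-2}\E\|B\tilde v\|_3\le C\tau^{-2}\Big(\sum_i\rho_i^3\Big)^{1/3}\le C\tau^2 .
\]
Finally, $s\ge1$.

(3) Let $\breve\Sigma$ be \eqref{eq:Sigmahat} computed from $\breve y$, and put $\bar\Sigma=\E\breve\Sigma$. Each entry of $[\widehat\Sigma]$ is a combination, with bounded coefficients, of boundedly many sums of the forms
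\[
\sum_iy_{ik}y_{il}\,z_iz_i'\qquad\text{and}\qquad\sum_{i\ne j}B_{ij}^2\,y_{ik}y_{il}\,y_{jk'}y_{jl'},
\]
where $z,z'$ are weight vectors. Put $n_i=|\bar z_i|+|\bar z'_i|+\rho_i$. By \eqref{eq:weights}, $\sum_in_i^2\le C$ and $\sum_in_i^4\le C\tau^8$.

Since $y-\breve y=-P_Ww$, \eqref{eq:mom} gives $\|y_{ik}-\breve y_{ik}\|_{L^4}\le C\omega$. The weight vectors are the same for $y$ and $\breve y$. By H\"older's inequality, replacing $y$ by $\breve y$ changes each sum by at most $C\omega$ in $L^1$. It remains to bound the variances after this replacement.

Write $\pi_i=\breve y_{ik}\breve y_{il}$ and $\bar\pi_i=\pi_i-\E\pi_i$. These variables are independent across $i$ and have bounded second moments. By the Hoeffding decomposition, the second sum has variance at most $C\sum_i\rho_i^4\le C\omega^2$.

The first sum equals $\sum_i(\E\pi_i)f_i+\sum_i\bar\pi_if_i$, with $f_i=z_iz_i'$. Its first part is a polynomial of degree two in $w$. The linear coefficients have norm at most $C\omega$. The quadratic coefficient is a bounded multiple of $B\diag(\E\pi_i)B$, whose Frobenius norm is at most $C\omega$. So this part has variance at most $C\omega^2$.

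For the second part, $\bar\pi_i$ is independent of $f_i$. The diagonal terms of its second moment therefore sum to at most $C\sum_in_i^4\le C\tau^8$. For $i\ne j$, let $f_i^{(j)}$ be $f_i$ with $w_j$ set to zero. By independence and centering,
\[
\E[\bar\pi_if_i\,\bar\pi_jf_j]=\E\big[\bar\pi_i(f_i-f_i^{(j)})\,\bar\pi_j(f_j-f_j^{(i)})\big].
\]
H\"older's inequality gives $\|f_i-f_i^{(j)}\|_{L^2}\le C|B_{ij}|n_i$, and this difference is independent of $\bar\pi_i$. The off-diagonal terms thus sum to at most $C\sum_{i,j}B_{ij}^2n_i^2\le C\omega^2$ in absolute value. This proves (3).

(4) Formula \eqref{eq:Sigmahat} is the sum of the outer products of all ordered pairs of terms, among the $\xi_i$ and $\xi_{ij}$, that share an index. Each such pair is counted once. When computed from $\breve y$, terms that share no index are independent, and the mean of each term is its value at $\Pi\iota^\top$. Hence $\bar\Sigma-\Sigma$ equals \eqref{eq:Sigmahat} evaluated at $y=\Pi\iota^\top$.

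At that point, each coordinate of $S^{-1}\xi_{i\bullet}$ has Euclidean norm over $i$ at most $C\max_i|\Pi_i|$. The same bound holds for $S^{-1}\xi_{ij}$ over pairs $(i,j)$. Coordinates in the $N$ block carry an additional factor $|\Delta|$. The claim follows from the Cauchy--Schwarz inequality and Assumption \ref{ass:alt}.
\end{proof}

\begin{lem}\label{lem:weak}
Let $(U,B,\tau)$ be a split, and let $\Omega_i^0$ be covariance matrices. Let $\Sigma_0$ and $S_0$ be the values of $\Sigma$ and $S$ when $\Pi=0$ and $\Omega_i=\Omega_i^0$, and put $V_0=\Sigma_0+\tau^2S_0^2$. Suppose Assumption \ref{ass:err} holds, $|\Delta|\le C_0$, and
\[
\max_i\Pi_i^2+|b|+\max_i\|\Omega_i-\Omega_i^0\|_{op}\le\tau^4 .
\]
Then $\TV((\hat\xi,\widehat V),(x,V))\le Cp^3\tau$ for a pair with $x\mid V\sim\N(m,V)$. The law of $V$ depends only on the split and the $\Omega_i^0$. Moreover, $\|V-V_0\|_F\le\tau^2/2$ and $\E\|V-V_0\|_F\le C\tau^3$.
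\end{lem}

\begin{proof}
Assumption \ref{ass:alt} holds. We also have $I\preceq S_0\preceq CI$ and $\|S-S_0\|_{op}\le C\tau^2$. The entries of $\Sigma$ depend on $\Pi$ only through $b$, so the entries of $\Sigma-\Sigma_0$ are at most $C\tau^4$ in absolute value. By Lemma \ref{lem:cov}(4), the same is true of $\bar\Sigma-\Sigma_0$.

Step 3 of the proof of Theorem \ref{thm:tv} therefore holds with $V_1=V_0+\tau^3p^{-1}S_0\mathcal ZS_0$. By \eqref{eq:gtv}, replacing $V_*$ by $V_0$ in \eqref{eq:clt} adds at most $Cp\tau^2$. Set $V=V_1$ if $\|V_1-V_0\|_F\le\tau^2/2$, and $V=V_0$ otherwise. Since $\E\|V_1-V_0\|_F\le C\tau^3$ and $V_0\succeq\tau^2I$, the argument of Step 4 completes the proof.
\end{proof}

\end{document}
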